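\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the equilibrium classification in the hierarchical
trust game with punishing investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Costly punishment can sustain trust between investors and trustees. Sun, Liu,
Chen, and Szolnoki showed this for the replicator dynamics of an $N$-player
trust game, $N\ge3$, in an infinite well-mixed population with fixed roles,
where punishing investors spend equal budgets on untrustworthy trustees and on
normal investors. They determined the boundary equilibria and their stability
in six parameter regions, and proved that any interior equilibrium is unstable.
We give a short proof of this classification. After conditioning on the number
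of investors in a group, one binomial identity writes both payoff differences
as polynomials whose nonconstant terms have nonnegative coefficients. Five
evaluations of these polynomials then settle all regions together, without
linearization. The argument also covers the borders between the regions, and it
shows that the mixed equilibrium of investors facing only trustworthy trustees
lies where exactly half of the investors punish.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Trust makes profitable exchange possible, but it exposes the trusting party to
exploitation. The trust game of Berg {\it et al.} is the standard model of this
conflict \cite{berg}. Abbass {\it et al.} formulated an $N$-player version and
found that untrustworthy trustees drive investors out of the population
\cite{abbass}. Later, Fang and Chen showed that individual reward and
punishment allow investors and trustworthy trustees to coexist \cite{fang}.

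In many situations individuals cannot change their roles. Sun, Liu, Chen, and
Szolnoki therefore studied a hierarchical population, in which the share of
investors is fixed and an investor may punish both untrustworthy trustees and
investors who do not punish \cite{sun}. Their main analytical result classifies
the equilibria in six parameter regions. The proof evaluates four expected
payoffs as triple sums, obtains monotonicity of the investors' payoff
difference by estimating a derivative, and then examines Jacobian matrices
region by region. We are not aware of another proof. Later studies of related
two-community games, such as those of Lim and Masuda \cite{lim} and of Feng
{\it et al.} \cite{feng}, also proceed by linearization.

Here we prove the classification of \cite{sun} by a shorter route. We subtract
the payoffs before averaging them, and we leave the average over the number of
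investors unevaluated. The distribution of this number does not depend on the
state of the population. For each of its values the payoff differences are
visibly monotone in the strategy frequencies, and this property determines the
stability of the equilibria as well as their existence.

The tools are familiar. Conditioning on the number of players of a given kind
is standard for optional public goods games \cite{hauert}, and the binomial
identity we use is classical. Pe\~na {\it et al.} simplified many
one-population models by working with the gains from switching strategy
\cite{pena}, and our treatment of an edge of the state space is the elementary
one-dimensional picture described there. Our argument for interior equilibria
is the usual positive feedback argument for cooperative systems \cite{smith}.
It parallels the theorem of Echenique and Edlin on the instability of mixed
equilibria under strict strategic complementarity \cite{echenique}. All the
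steps we need are proved below.

Section~2 recalls the model and computes the payoff differences. Section~3
states the classification, and Section~4 concludes. The proof is completed in
Appendices~A--C. Appendix~D translates the result into the formulas of
\cite{sun}.

\section{Model}

We use the model of \cite{sun}. An infinite well-mixed population contains a
fixed fraction $\alpha\in(0,1)$ of investors, and all other individuals are
trustees. An investor is punishing ($P$) or normal ($M$), and a trustee is
trustworthy ($T$) or untrustworthy ($U$). Groups of $N\ge3$ players are drawn
at random. Each investor hands over a stake $t_v>0$, which the trustees divide
equally. A trustworthy trustee earns $R_T$ times the share received and returns
the same amount to the investors. An untrustworthy trustee earns $R_U$ times
the share and returns nothing. Here $R_T>1$ and $R_U=(1+r)R_T$ with $0<r<1$.
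A punishing investor spends $\lambda t_v$, where $\lambda>0$, on a fine of that
size shared by the untrustworthy trustees, if any are present, and treats the
normal investors in the same way. A group without trustees does not play.

All payoffs are proportional to $t_v$, so we rescale time and take $t_v=1$.
Put $n=N-1\ge2$ and $\rho=R_U-R_T=rR_T$. Let $N_j$ be the number of
$j$-players among the $n$ co-players of a focal individual, and let
$K=N_P+N_M$ and $L=N_T+N_U=n-K$. If $L=0$, then $\pi_P=\pi_M=0$. If $L>0$, the
investors receive
\[
\pi_P=\frac{R_TN_T}{L}-1-\lambda\ind{N_M>0}-\lambda\ind{N_U>0},\qquad
\pi_M=\frac{R_TN_T}{L}-1-\frac{\lambda N_P}{N_M+1}.
\]
The trustees receive
\[
\pi_T=\frac{R_TK}{L+1},\qquad
\pi_U=\frac{R_UK}{L+1}-\frac{\lambda N_P}{N_U+1}.
\]

Let $p$ be the share of $P$ among investors and $q$ the share of $T$ among
trustees. The variables of \cite{sun} are $x_i=\alpha p$ and $x_t=(1-\alpha)q$.
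Imitation takes place within each community, so the replicator equations on
$[0,1]^2$ read
\begin{equation}\label{eq:rep}
\dot p=p(1-p)F(p,q),\qquad \dot q=q(1-q)G(p,q),
\end{equation}
where $F=\E[\pi_P-\pi_M]$ and $G=\E[\pi_T-\pi_U]$.

To compute $F$ and $G$, we first subtract the payoffs:
\begin{align*}
\pi_P-\pi_M&=\lambda\ind{L>0}
 \Bigl(\frac{N_P}{N_M+1}+\ind{N_M=0}+\ind{N_U=0}-2\Bigr),\\
\pi_T-\pi_U&=\frac{1}{L+1}
 \Bigl(\lambda N_P\Bigl(1+\frac{N_T}{N_U+1}\Bigr)-\rho K\Bigr).
\end{align*}
Write $\sigma_k(s)=s+s^2+\dots+s^k$, with $\sigma_0=0$. If $X$ has the binomial
distribution $\mathrm{Bin}(k,s)$, then the relation
$\binom kj\frac{j}{k-j+1}=\binom{k}{j-1}$ gives
\begin{equation}\label{eq:bin}
\E\Bigl[\frac{X}{k-X+1}\Bigr]
=\sum_{j=1}^k\binom{k}{j-1}s^j(1-s)^{k-j}
=\frac{s(1-s^k)}{1-s}=\sigma_k(s),
\end{equation}
where the case $s=1$ follows by continuity. Given $K$, the counts
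$N_P\sim\mathrm{Bin}(K,p)$ and $N_T\sim\mathrm{Bin}(L,q)$ are independent.
Applying \eqref{eq:bin} to each of them, we obtain
\begin{align}
F(p,q)&=\lambda\,\E\Bigl[\ind{L>0}\bigl(\sigma_K(p)+p^K+q^L-2\bigr)\Bigr],
\label{eq:F}\\
G(p,q)&=\E\Bigl[\frac{K}{L+1}
 \bigl(\lambda p\,(1+\sigma_L(q))-\rho\bigr)\Bigr],
\label{eq:G}
\end{align}
with the convention $0^0=1$.

The remaining expectation is over $K\sim\mathrm{Bin}(n,\alpha)$, whose law
involves neither $p$ nor $q$. Thus $F$ and $G$ are polynomials in which every
nonconstant monomial has a nonnegative coefficient. The event $K=1$, on which
$L=n-1\ge1$, contributes a positive multiple of $p$ to $F$ and a positive
multiple of $pq$ to $G$. Hence we have the following property on $[0,1]^2$.
\begin{itemize}
\item[$(\ast)$] {\it $F$ and $G$ are nondecreasing in both variables. Moreover,
$F$ is strictly increasing in $p$, and $G$ is strictly increasing in $q$ when
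$p>0$.}
\end{itemize}

\section{Results}

\subsection{Classification of equilibria}

As in \cite{sun}, we name an equilibrium by the strategies present in it. The
corners $(p,q)=(0,0)$, $(0,1)$, $(1,0)$, and $(1,1)$ are always equilibria,
called $M+U$, $M+T$, $P+U$, and $P+T$. By \emph{stable} we mean locally
asymptotically stable, and by \emph{unstable} we mean not Lyapunov stable.

Let $\alpha^*$ be the unique positive solution of $(n-1)\sigma_{n-1}(\alpha)=1$.
It equals $1$ for $N=3$. For $N\ge4$ it lies in $(0,1)$, and multiplication by
$1-\alpha$ shows that it is the only root there of
$(N-1)\alpha-(N-2)\alpha^{N-1}=1$. We also put
\[
\lambda^*=\frac{\rho\,\sigma_n(\alpha)}{n\alpha}
=\frac{rR_T(1-\alpha^{N-1})}{(N-1)(1-\alpha)}.
\]
Since $\sigma_n(\alpha)<n\alpha$, we have $\lambda^*<rR_T$.

\begin{theorem}
Let $N\ge3$, $0<\alpha<1$, and $\lambda>0$. Then system \eqref{eq:rep} has the
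following properties.
\begin{enumerate}
\item[(a)] Apart from the corners, each edge carries at most one equilibrium,
and the edge $p=0$ carries none. The equilibrium $P+M+T$ always exists and is
the point $(p,q)=(\frac12,1)$. The equilibrium $P+M+U$ exists if and only if
$\alpha>\alpha^*$. The equilibrium $P+T+U$ exists if and only if
$\lambda^*<\lambda<rR_T$.
\item[(b)] The corner $M+U$ is always stable. The corner $P+U$ is stable if
$\alpha>\alpha^*$ and $\lambda<rR_T$. The corner $P+T$ is stable if
$\lambda>\lambda^*$. In every other case a boundary equilibrium is unstable.
\item[(c)] Every interior equilibrium is unstable.
\end{enumerate}
\end{theorem}

Parts (a), (b), and (c) are proved in Appendices~A, B, and C, respectively.

\subsection{The six parameter regions}

Reading the theorem in each region gives Cases (1)--(6) of \cite{sun}.
\begin{center}
\begin{tabular}{cllll}
\hline
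Case & $\alpha$ & $\lambda$ & Non-corner boundary equilibria
 & Stable equilibria\\
\hline
(1) & $\alpha\le\alpha^*$ & $\lambda\le\lambda^*$
 & $P{+}M{+}T$ & $M{+}U$\\
(2) & $\alpha>\alpha^*$ & $\lambda\le\lambda^*$
 & $P{+}M{+}T$, $P{+}M{+}U$ & $M{+}U$, $P{+}U$\\
(3) & $\alpha\le\alpha^*$ & $\lambda^*<\lambda<rR_T$
 & $P{+}M{+}T$, $P{+}T{+}U$ & $M{+}U$, $P{+}T$\\
(4) & $\alpha>\alpha^*$ & $\lambda^*<\lambda<rR_T$
 & $P{+}M{+}T$, $P{+}M{+}U$, $P{+}T{+}U$ & $M{+}U$, $P{+}U$, $P{+}T$\\
(5) & $\alpha\le\alpha^*$ & $\lambda\ge rR_T$
 & $P{+}M{+}T$ & $M{+}U$, $P{+}T$\\
(6) & $\alpha>\alpha^*$ & $\lambda\ge rR_T$
 & $P{+}M{+}T$, $P{+}M{+}U$ & $M{+}U$, $P{+}T$\\
\hline
\end{tabular}
\end{center}

The theorem adds two details to the original statement. First, it includes the
borders $\lambda=\lambda^*$, $\lambda=rR_T$, and $\alpha=\alpha^*$, of which
\cite{sun} treats only $\alpha=\alpha^*$ with $\lambda>rR_T$. Second, the point
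$P+M+T$, described there as the root of a nonlinear equation, is
$(x_i,x_t)=(\alpha/2,1-\alpha)$ for all parameter values.

\section{Conclusion}

We have derived the classification of Sun {\it et al.} from one binomial
identity and the monotonicity that it displays. The mechanism is positive
feedback: a larger share of punishers or of trustworthy trustees never lowers
the advantage of either strategy. As a result no mixed state is stable, and the
stable pure states are determined by the signs of the payoff differences at the
corners.

The monotonicity and its use for counting equilibria on the edges already
appear in \cite{sun}. The simplification lies in \eqref{eq:F} and \eqref{eq:G},
which replace the four triple sums and the derivative estimate, and in using
$(\ast)$ in place of the Jacobian computations. We have not determined when
interior equilibria exist, and we make no claim about the numerical findings of
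\cite{sun} on the size of the attraction domain of $P+T$.

\appendix

\section{Existence of boundary fixed points}

We need five evaluations of \eqref{eq:F} and \eqref{eq:G}. They use
$\sigma_k(\frac12)+2^{-k}=1$, $\sigma_k(1)=k$, $\E[K]=n\alpha$, and
$\E[K/(L+1)]=\sigma_n(\alpha)$, the last being \eqref{eq:bin} once more:
\begin{align*}
F(\tfrac12,1)&=0,\\
F(1,0)&=\lambda\,\E[(K-1)\ind{K<n}]
 =\lambda\bigl(n\alpha-1-(n-1)\alpha^n\bigr)
 =\lambda(1-\alpha)\bigl((n-1)\sigma_{n-1}(\alpha)-1\bigr),\\
G(0,q)&=-\rho\,\sigma_n(\alpha),\\
G(1,0)&=(\lambda-\rho)\,\sigma_n(\alpha),\\
G(1,1)&=\lambda n\alpha-\rho\,\sigma_n(\alpha)=n\alpha(\lambda-\lambda^*).
\end{align*}
By $(\ast)$, the first line gives $F(0,0)\le F(0,1)<0<F(1,1)$. The signs at the
corners are therefore as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $M+U$ & $M+T$ & $P+U$ & $P+T$\\
$(p,q)$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\
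\hline
Sign of $F$ & $-$ & $-$ & $\operatorname{sgn}(\alpha-\alpha^*)$ & $+$\\
Sign of $G$ & $-$ & $-$ & $\operatorname{sgn}(\lambda-\rho)$
 & $\operatorname{sgn}(\lambda-\lambda^*)$\\
\hline
\end{tabular}
\end{center}

Each edge is invariant, and the motion on it has the form
$\dot s=s(1-s)h(s)$, where $h$ is a restriction of $F$ or $G$. On the edge
$p=0$ the function $h$ is a negative constant. On the other three edges it is
strictly increasing by $(\ast)$. It then has at most one zero in $(0,1)$, and it
has one exactly when $h(0)<0<h(1)$. By the table, this condition always holds
on $q=1$, it means $\alpha>\alpha^*$ on $q=0$, and it means
$\lambda^*<\lambda<\rho$ on $p=1$. This proves (a).

\section{Stability of boundary fixed points}

At an equilibrium inside an edge, $h$ changes from negative to positive. The
flow along the edge leads away from this point, so it is unstable.

Suppose that both payoff differences point toward a given corner. By this we
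mean that $F<0$ there if $p=0$ and $F>0$ if $p=1$, and likewise for $G$ and
$q$. These signs persist, with $|F|,|G|\ge c>0$, on a small square at the
corner with side at most $\frac12$. On that square the distance $d$ of either
coordinate from its corner value satisfies $\dot d\le-cd/2$, so the corner is
stable. By the table, this applies to $M+U$ always, to $P+U$ when
$\alpha>\alpha^*$ and $\lambda<\rho$, and to $P+T$ when $\lambda>\lambda^*$.

Otherwise the corner is the end $s=0$ of an edge with $h(0)\ge0$, or the end
$s=1$ of an edge with $h(1)\le0$. Since $h$ is strictly increasing or a negative
constant, we have $h>0$ throughout $(0,1)$ in the first case and $h<0$
throughout $(0,1)$ in the second. The whole open edge then flows to its other
end, so the corner is unstable. This proves (b).

\section{Instability of interior fixed points}

At an interior equilibrium $(\bar p,\bar q)$ we have $F=G=0$. Start a solution
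at $(\bar p+\varepsilon,\bar q+\varepsilon)$, with $\varepsilon>0$ arbitrarily
small. By $(\ast)$, both $F$ and $G$ are positive there. While they are
positive, $p$ and $q$ increase, so by $(\ast)$ neither $F$ nor $G$ can fall
below its initial value. These positive lower bounds therefore hold for all
time, and \eqref{eq:rep} gives $(p,q)\to(1,1)$. Hence $(\bar p,\bar q)$ is
unstable. This proves (c) and completes the proof of the theorem. \qed

\section{Relation to the original formulas}

This appendix is not used in the proof. It recovers three further pieces of
information given in \cite{sun}.

\paragraph{Equations for the edge equilibria}
For $p,q<1$ we have
\[
\sigma_K(p)+p^K-1=\frac{2p-1}{1-p}(1-p^K),\qquad
1+\sigma_L(q)=\frac{1-q^{L+1}}{1-q}.
\]
The binomial theorem gives $\E[p^K]=(1-\alpha+x_i)^n$ and
$\E[q^L]=(\alpha+x_t)^n$. The index shift in \eqref{eq:bin} gives
$\E[Kq^{L+1}/(L+1)]=\alpha((\alpha+x_t)^n-\alpha^n)/(1-\alpha)$. Substituting in
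\eqref{eq:F} and \eqref{eq:G}, we find
\begin{align*}
\frac{F}{\lambda}&=\Bigl(\frac{x_i}{\alpha-x_i}-1\Bigr)
 \bigl(1-(1-\alpha+x_i)^n-\alpha^n+x_i^n\bigr)+(\alpha+x_t)^n-1,\\
G&=\lambda x_i\frac{1-(\alpha+x_t)^n}{1-\alpha-x_t}
 -\alpha rR_T\frac{1-\alpha^n}{1-\alpha}.
\end{align*}
These are the functions $f$ and $g$ of \cite[Appendix~A]{sun}. Thus
$F(p,0)=0$, $F(p,1)=0$, and $G(1,q)=0$ are the equations that define
$\overline x_{i1}$, $\overline x_{i2}$, and $\overline x_{t1}$ there.

\paragraph{Eigenvalues}
The coefficients in \eqref{eq:F} and \eqref{eq:G} show that $\partial_pF>0$,
and that $\partial_qG>0$ for $p>0$. At an equilibrium inside an edge, the
eigenvalue along the edge is therefore $s(1-s)h'(s)>0$. At an interior
equilibrium the Jacobian has nonnegative entries, hence real eigenvalues, and
its trace $p(1-p)\partial_pF+q(1-q)\partial_qG$ is positive. At a corner the
Jacobian is $\operatorname{diag}((1-2p)F,(1-2q)G)$, whose signs are given by the
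table in Appendix~A. So, for the parameters covered in \cite{sun}, each stable
equilibrium has two negative eigenvalues and each unstable one has a positive
eigenvalue.

\paragraph{Convergence in Case (1)}
Let $\alpha<\alpha^*$ and $\lambda<\lambda^*$, and start from any state with
$p,q<1$. Since $G\le G(1,1)<0$, we have $q\to0$. Then
$F(p,q)\le F(1,q)\to F(1,0)<0$, so $p\to0$ as well, and the population
converges to $M+U$.

\end{document}
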